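# A phase transition of the generalized Nash Fairness solution set for spanning trees and assignments with uniform random costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks which part of the Pareto set the generalized Nash Fairness ($\rho$-$NF$) solutions select on a typical instance of *Bi-Objective Discrete Optimization* (BODO). We consider the spanning trees of $K_n$ and the perfect matchings of $K_{n,n}$, with two linear objectives $P,Q$ whose coefficients are independent and uniform on $[0,1]$.

When both objectives are minimized, there is a phase transition at $\rho=1$. For fixed $\rho>1$, with high probability every $\rho$-$NF$ solution has $P=\Theta(1)$ and $Q=\Theta(n)$, and the roles are exchanged for $\rho<1$. For $\rho=1$, the expected number of solutions is $\Theta(\sqrt n\ln n)$. For spanning trees it is asymptotic to $\kappa\sqrt n\ln n$ with an explicit $\kappa\approx0.635$. These solutions are spread over the whole range of $\ln(P/Q)/\ln n$. For the solution minimizing $PQ$, this quantity converges in distribution to the uniform law on $[-1,1]$.

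When both objectives are maximized, a $\rho$-$NF$ solution need not exist in general. In our model, for every fixed $\rho$, it exists and is nearly optimal for both objectives with probability $1-O(n^{-1/2})$.

*Keywords:* Bi-Objective Discrete Optimization, Generalized Nash Fairness solution, Random spanning tree, Random assignment, Phase transition

## 1. Introduction

A BODO problem usually has too many Pareto-optimal solutions to present to a decision maker. The $\rho$-$NF$ solutions of Nguyen, Baiou, Nguyen and Vo [2] form a subset defined by proportional fairness, where $\rho>0$ measures the importance of the first objective relative to the second.

Nguyen, Baiou and Nguyen [1] showed that the behavior of this subset depends on the direction of optimization. For Max-Max BODO, there is at most one $\rho$-$NF$ solution, and there may be none. For Min-Min BODO, there is always one, for instance a minimizer of $P^\rho Q$, and there may be several. Multiplicity of this kind is also known in the fair division of bads [3]. The example in [1] has a uniformly generated cost matrix and $\rho=1$, and its conclusion proposes a quantitative comparison with the Pareto set for linear objectives. We ask a prior question: *on a large random instance, are the $\rho$-$NF$ solutions compromises between the two objectives?*

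The closest earlier work concerns the shape of the random Pareto frontier. Frieze and Tkocz [4] proved that, for spanning trees with two uniform costs and away from the two ends, the least $P$ compatible with a budget $Q$ is asymptotic to $c_1^2n/(4Q)$, where

$$c_1=\frac1{\sqrt2}\sum_{j\ge1}\frac{\Gamma(j-1/2)}{j^{3/2}\,j!}\approx1.425 .$$

Frieze, Pegden, Sorkin and Tkocz [5] obtained such a relation, up to constant factors, for assignments and other structures. There are also average-case and smoothed bounds on the size of the whole Pareto set [6, 7]. These results do not count or locate the $1$-$NF$ solutions. Indeed, [4] says that $PQ$ is constant to first order along the frontier, so its local and global minima are decided by the fluctuations.

In this paper, we analyze these fluctuations for spanning trees and assignments with two independent uniform costs.

- For Min-Min BODO with fixed $\rho\ne1$, all $\rho$-$NF$ solutions lie at one end of the frontier (Theorem 1).
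- In the window $\ln\rho=O(n^{-1/2})$, their expected number is $\Theta(\sqrt n\ln n)$, with an explicit constant and a Gaussian profile for spanning trees (Theorem 2).
- For $\rho=1$, they occur at every polynomial scale of $P/Q$ between $1/n$ and $n$. The minimizer of $PQ$ has $P/Q=n^{\xi}$ with $\xi$ asymptotically uniform on $[-1,1]$ (Theorem 3).
- For Max-Max BODO with fixed $\rho$, the $\rho$-$NF$ solution exists and is balanced with high probability (Theorem 4).

Thus, in this model, the case without a guarantee of existence gives a good compromise, while in the case with a guarantee no fixed $\rho$ singles one out.

Our tools have standard origins. The counting formula is of Kac–Rice type [8]. The bound on the edges of an optimal assignment follows the expansion method of [9, 10]. The anti-concentration argument is an instance of the perturbation method of [11], and the division into nearly independent blocks comes from extreme value theory [12].

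We use the following notation. The feasible set $\mathcal X$ consists of the spanning trees of $K_n$ or the perfect matchings of $K_{n,n}$. The edge set is $E$, so $|E|\le n^2$, and every $x\in\mathcal X$ has $k$ edges, with $k=n-1$ or $k=n$ respectively. The pairs $(p_a,q_a)$, $a\in E$, are independent and uniform on $[0,1]^2$, and

$$P(x)=\sum_{a\in x}p_a,\qquad Q(x)=\sum_{a\in x}q_a .$$

Almost surely, distinct solutions have distinct objective values. We write $L=\ln n$, and "w.h.p." means with probability tending to $1$ as $n\to\infty$. Implicit constants may depend on fixed parameters. Statements apply to both feasible sets unless one is named.

Section 2 derives the counting formula, and Section 3 evaluates it for Min-Min BODO. Section 4 locates the $1$-$NF$ solutions. Section 5 treats Max-Max BODO, and Section 6 concludes.

## 2. Definition and counting of $\rho$-$NF$ solutions for random BODO

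### 2.1. Definition of $\rho$-$NF$ solution

**Definition 1.** [1] *A solution $x^*\in\mathcal X$ is a $\rho$-$NF$ solution for Min-Min BODO if*

$$\rho\frac{P(x)}{P(x^*)}+\frac{Q(x)}{Q(x^*)}\ge\rho+1,\quad\forall x\in\mathcal X .$$

*For Max-Max BODO, the inequality is reversed.*

For $t\in\mathbb R$, put

$$c_a(t)=e^{-t/2}p_a+e^{t/2}q_a,\qquad c_x(t)=\sum_{a\in x}c_a(t),\qquad V(t)=\min_{x\in\mathcal X}c_x(t),\qquad \tau(x)=\ln\frac{P(x)}{\rho\,Q(x)} .$$

Note that $V(t+h)\le e^{|h|/2}V(t)$. Multiplying the inequality of Definition 1 by $e^{-\tau(x^*)/2}P(x^*)/\rho$ gives the following characterization.

**Lemma 1.** [1, Lemma 1] *A solution $x^*$ is a $\rho$-$NF$ solution for Min-Min (resp. Max-Max) BODO if and only if it minimizes (resp. maximizes) $c_x(t)$ at $t=\tau(x^*)$.*

Let $N_\rho(I)$ count the $\rho$-$NF$ solutions with $\tau(x)\in I$, and let $N_\rho=N_\rho(\mathbb R)$. Unless stated otherwise, we consider Min-Min BODO.

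### 2.2. Distribution of the weighted costs

Let $\theta=\theta_t=e^{-|t|/2}$. The variable $c_a(t)$ is a sum of independent uniform variables on $[0,\theta]$ and $[0,1/\theta]$. Its density is

$$\ell_t(c)=\min(c,\ \theta,\ \theta+1/\theta-c),\qquad 0\le c\le\theta+1/\theta .$$

Its quantile function $\psi_t$ satisfies

$$\psi_t(v)=\sqrt{2v}\ \text{ if }\sqrt{2v}\le\theta,\qquad \psi_t(v)=v/\theta+\theta/2\ \text{ if }\theta\le\psi_t(v)\le1/\theta, \tag{1}$$

and, for all $v\in[0,1]$,

$$\max(\sqrt{2v},\,v/\theta)\le\psi_t(v)\le2\sqrt v+v/\theta . \tag{2}$$

The lower bound follows from $\ell_t(c)\le\min(c,\theta)$. For the upper bound, consider the rectangle of area $v$ with a corner at the origin and shorter side $\min(\theta,\sqrt v)$.

For each fixed $t$, the vector $c(t)$ has the law of $(\psi_t(u_a))_{a\in E}$, where $u$ is uniform on $[0,1]^E$. The next lemma is proved in Appendix A.

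**Lemma 2.** *There are an absolute constant $B_0$ and a set $G\subset[0,1]^E$ of measure $1-O(n^{-30})$ such that the following hold for $u\in G$.*

*(a) Every $x\in\mathcal X$ has at least $n/2$ edges with $u_a\ge1/(10n)$.*

*(b) Suppose that $b>0$ and $0\le\hat c_a\le b\max(1,nu_a)$ for all $a$. In any $x\in\mathcal X$ of minimum $\hat c$-cost, the $s$-th largest edge cost is at most $B_0b\ln^2(en/s)$, for $1\le s\le k$.*

We also need two standard facts about sums of uniform variables.

**Lemma 3.** *Let $f$ be the density of a sum of at least two independent uniform variables on intervals of lengths $\ell_a$. Let $\mu$ be its mean and $\sigma^2=\sum\ell_a^2/12$ its variance.*

*(a) We have $f\le1/\ell_a$ for each $a$, and $f(\mu+y)\le(2/|y|)\exp(-y^2/(24\sigma^2))$ for $y\neq0$.*

*(b) As $\max_a\ell_a/\sigma\to0$, $\sigma f(\mu+\sigma y)\to(2\pi)^{-1/2}e^{-y^2/2}$ uniformly in $y$.*

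*Proof.* Convolution does not increase the maximum of a density. Since $f$ is symmetric and unimodal, $f(\mu+y)|y|/2$ is at most the probability of exceeding $\mu+|y|/2$. Hoeffding's inequality then gives (a).

For (b), the characteristic function of the standardized sum tends to $e^{-\zeta^2/2}$ by the central limit theorem. The numbers $\omega_a=\ell_a^2/(12\sigma^2)$ sum to $1$ and are eventually at most $1/4$. Since $(\sin v/v)^2\le(1+v^2/3)^{-1}$, the modulus of this characteristic function is at most

$$\prod_a(1+\omega_a\zeta^2)^{-1/2}\le(1+\zeta^2/4)^{-2}.$$

Fourier inversion and dominated convergence finish the proof. □

### 2.3. Expected number of $\rho$-$NF$ solutions

Given $c_a(t)=c_a$, the variable $e^{t/2}q_a$ is uniform on the interval

$$I_a=\{y\in[0,e^{t/2}]:\ c_a-y\in[0,e^{-t/2}]\},$$

whose length is $\ell_a=\ell_t(c_a)$.

We define the following functions of $u$. Put $c_a=\psi_t(u_a)$. Let $x_t$ be the almost surely unique solution of minimum cost, and let $C_t$ be its cost. Let $f_t$ be the density of a sum of independent uniform variables on the intervals $I_a$, $a\in x_t$, with mean $\mu_t$ and variance $\sigma_t^2$. Finally, put

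$$\Lambda_t=C_t\,f_t\!\left(\frac{C_t}{1+\rho}\right).$$

**Lemma 4.** *For every $\rho>0$ and every interval $I$,*

$$\mathbb E N_\rho(I)=\frac{\rho}{(1+\rho)^2}\int_I\mathbb E\Lambda_t\,dt .$$

*The same formula holds for Max-Max BODO if $x_t$ is taken of maximum cost.*

*Proof.* Fix $x\in\mathcal X$ and $a_0\in x$. The probability that $x$ is counted by $N_\rho(I)$ is a volume in the variables $(p,q)$. First replace $q_{a_0}$ by $t=\tau(x)$. Since $Q(x)=e^{-t}P(x)/\rho$, this contributes the factor $Q(x)$.

Now fix $t$. Replace the remaining variables by $c_a=c_a(t)$ for $a\in E$, and $y_a=e^{t/2}q_a$ for $a\ne a_0$. For $a\ne a_0$, the map $(p_a,q_a)\mapsto(c_a,y_a)$ has determinant $1$. Moreover,

$$C:=\sum_{a\in x}c_a=(1+1/\rho)e^{-t/2}P(x),$$

so $\partial c_{a_0}/\partial p_{a_0}=(1+1/\rho)e^{-t/2}$. The Jacobian matrix is block triangular. Since $e^{t/2}Q(x)=C/(1+\rho)$, the total factor is

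$$\frac{Q(x)}{(1+1/\rho)e^{-t/2}}=\frac{\rho\,C}{(1+\rho)^2}.$$

By Lemma 1, the domain of integration is given by three conditions: $t\in I$, the solution $x$ is optimal for $c$, and $y_a\in I_a$ for all $a$. Here $y_{a_0}$ is determined by $\sum_{a\in x}y_a=C/(1+\rho)$. Integrating over $y$ gives $f_t(C/(1+\rho))\prod_{a\in E}\ell_t(c_a)$. The product is the density of $c(t)$, so summing over $x$ proves the formula. □

Let $x^\circ$ minimize the costs $c_a^\circ=\sqrt{2u_a}$. Put $C^\circ=\sum_{a\in x^\circ}c_a^\circ$ and $S^\circ=\sum_{a\in x^\circ}(c^\circ_a)^2$.

**Lemma 5.** *Let $\rho$ stay in a compact subset of $(0,\infty)$. Put $R=1+\max(\rho,1/\rho)$ and $T=\ln(20Rn)$.*

*(a) Uniformly in $I$,*

$$\mathbb EN_\rho(I)=\frac{\rho}{(1+\rho)^2}\int_{I\cap[-T,T]}\mathbb E[\mathbf 1_G\Lambda_t]\,dt+o(1).$$

*(b) For $u\in G$ and $|t|\le T$, we have $C_t=\Theta(\sqrt n)$, $\sigma_t=\Theta(1)$, $\Lambda_t=O(\sqrt n)$ and $\max_{a\in x_t}c_a=O(n^{-1/2}L^2)$. Moreover, $D_t:=\sum_{a\in x_t}(c_a-\theta)_+=O(1/\theta)$, and*

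$$\mu_t=\tfrac12(C_t-D_t)\ \text{ for }t\le0,\qquad \mu_t=\tfrac12(C_t+D_t)\ \text{ for }t\ge0 .$$

*(c) For $u\in G$, $|t|\le L-5\ln L$ and large $n$, we have $x_t=x^\circ$, $C_t=C^\circ$, and $I_a=[0,c_a^\circ]$ for $a\in x^\circ$.*

*Proof.* (a) If $f_t(y)\ne0$, then $y\le ke^{t/2}$ and $C_t-y\le ke^{-t/2}$. Hence $\Lambda_t=0$ unless $C_t\le Rn\theta$. On $G$, Lemma 2(a) and (2) give $C_t\ge1/(20\theta)$. Thus $\mathbf 1_G\Lambda_t=0$ for $|t|>T$.

It remains to bound the contribution of the complement of $G$. By Lemma 3(a),

$$\Lambda_t\le\mathbf 1\{C_t\le Rn\theta\}\,Rn\sum_{a\in E}\theta/\ell_a .$$

Direct integration gives $\mathbb E(\theta/\ell_a)^{3/2}=1+3\theta^2\le4$. Since $\ell_t\le\theta$, a union bound over the edges gives $\Pr(C_t\le Rn\theta)\le Rn^3e^{-|t|}$. By Hölder's inequality,

$$\mathbb E[\mathbf 1_{G^c}\Lambda_t]=O\!\left(n^3\min(n^{-30},\,n^3e^{-|t|})^{1/3}\right).$$

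The integral of this bound over $\mathbb R$ is $o(1)$.

(b) Here $\theta=\Omega(n^{-1/2})$. By (2), Lemma 2(b) applies with $b=O(n^{-1/2})$. This bounds the largest cost, and gives $C_t=O(\sqrt n)$ and $\sum_{a\in x_t}c_a^2=O(1)$. In particular $D_t\le\sum_{a\in x_t} c_a^2/\theta=O(1/\theta)$.

For large $n$, all costs in $x_t$ are below $1$, so $\ell_a=\min(c_a,\theta)$. The interval $I_a$ is $[0,\ell_a]$ for $t\le0$ and $[c_a-\ell_a,c_a]$ for $t\ge0$. This gives $\mu_t$. By Lemma 2(a), at least $n/2$ edges of $x_t$ have $\ell_a=\Omega(n^{-1/2})$, which gives the lower bounds on $C_t$ and $\sigma_t$. Lemma 3(b) then yields $f_t=O(1)$.

(c) By Lemma 2(b), the edges of $x^\circ$ have $c_a^\circ=O(n^{-1/2}L^2)$, while $\theta\ge n^{-1/2}L^{5/2}$. By (1), $c_a=c_a^\circ\le\theta$ on $x^\circ$. By (2), $c_a\ge c_a^\circ$ on all edges. Hence $x^\circ$ is optimal for $c$. □

## 3. The $\rho$-$NF$ solution set for Min-Min BODO

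### 3.1. Min-Min BODO with $\rho\neq1$

Exchanging the objectives replaces $\rho$ by $1/\rho$, so it suffices to consider $\rho>1$. The next theorem says that the first objective is then within a constant factor of its optimum, while the second has the order of its worst possible value.

**Theorem 1.** *Fix $\rho>1$. There is a constant $B=B(\rho)$ such that, w.h.p., every $\rho$-$NF$ solution satisfies*

$$1/B\le P\le B,\qquad n/B\le Q\le n .$$

*For spanning trees, moreover, $\limsup_{n\to\infty}\mathbb EN_\rho\le2\rho/(\rho-1)$.*

*Proof.* Put $r=1/(1+\rho)<1/2$ and fix $0<\varepsilon<1-2r$. Let $u\in G$ and $|t|\le T$. By Lemma 5(b), $\mu_t-rC_t\ge\varepsilon C_t/2$ if $t\ge0$ or if $D_t\le(1-2r-\varepsilon)C_t$. Lemma 3(a) then shows that

$$\Lambda_t\le e^{-\Omega(n)}\quad\text{unless }t<0\text{ and }D_t>(1-2r-\varepsilon)C_t. \tag{3}$$

For $t<0$, we have $D_t/C_t=O(e^{-(t+L)/2})$. The exception in (3) therefore requires $t\le-L+B_1$ for a constant $B_1$. By Lemma 5(a), the expected number of $\rho$-$NF$ solutions with $\tau\notin[-T,-L+B_1]$ tends to $0$.

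Hence, w.h.p., all of them have $\tau=-L+O(1)$. Since $V(-L)$ has the law of $C_{-L}$, it is $\Theta(\sqrt n)$ w.h.p., and then $V(\tau)=\Theta(\sqrt n)$ too. The first claim follows from

$$P=(1-r)e^{\tau/2}V(\tau),\qquad Q=re^{-\tau/2}V(\tau).$$

Now consider spanning trees. A minimum spanning tree depends only on the order of the costs, so $x_t=x^\circ$ for all $t$. Fix $u\in G$ and let $t\in[-T,0]$. By (1), $f_t$ is the density of

$$Y_t=\sum_{a\in x^\circ}\min(c_a^\circ,e^{t/2})\,U_a,$$

where the $U_a$ are independent and uniform on $[0,1]$. This variable is nondecreasing in $t$. Differentiating (1) gives $dC_t/dt=-D_t/2$.

The function $H(t)=\Pr_U(Y_t\le rC_t)$ is therefore nonincreasing. For $h>0$,

$$H(t)-H(t+h)\ge\Pr{}_U(rC_{t+h}<Y_t\le rC_t).$$

Thus $-H'(t)\ge\frac r2D_tf_t(rC_t)$ almost everywhere. Since $0\le H\le1$, we obtain

$$\int_{-T}^0D_tf_t(rC_t)\,dt\le2/r .$$

Together with (3), this gives $\int_{-T}^T\Lambda_t\,dt\le2/(r(1-2r-\varepsilon))+o(1)$. We multiply by $\rho/(1+\rho)^2=r(1-r)$, apply Lemma 5(a), and let $\varepsilon\to0$. □

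### 3.2. Min-Min BODO with $\rho$ close to $1$

The count is governed by one statistic of a single-objective problem:

$$\kappa_n=\sqrt{\frac{3}{2\pi n}}\ \frac{C^\circ}{\sqrt{S^\circ}} .$$

By the Cauchy–Schwarz inequality, $\kappa_n\le1$. By Lemma 5, $\kappa_n=\Omega(1)$ on $G$.

**Theorem 2.** *Fix $z\in\mathbb R$ and $-1\le\beta<\beta'\le1$, and let $\rho=e^{z/\sqrt n}$. Then*

$$\mathbb EN_\rho\sim\mathbb E\!\left[\kappa_ne^{-\pi\kappa_n^2z^2/4}\right]\sqrt n\ln n=\Theta(\sqrt n\ln n),\qquad \frac{\mathbb EN_\rho([\beta L,\beta'L])}{\mathbb EN_\rho}\to\frac{\beta'-\beta}{2}.$$

*For spanning trees,*

$$\mathbb EN_\rho\sim\kappa\,e^{-\pi\kappa^2z^2/4}\sqrt n\ln n,\qquad\text{where }\ \kappa=\frac{c_1}{2}\sqrt{\frac{3}{\pi\zeta(3)}}\approx0.635 .$$

*Proof.* Let $u\in G$ and $|t|\le L-5\ln L$. By Lemma 5(c), $\mu_t=C^\circ/2$ and $\sigma_t^2=S^\circ/12$, so $C_t/\sigma_t=\sqrt{8\pi n}\,\kappa_n$. Also,

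$$\frac1{1+\rho}-\frac12=-\frac z{4\sqrt n}+O(1/n).$$

Lemma 3(b) gives, uniformly in $u$ and $t$,

$$\Lambda_t=2\sqrt n\left(\kappa_ne^{-\pi\kappa_n^2z^2/4}+o(1)\right).$$

By Lemma 5(b), the rest of $[-T,T]$ contributes $O(\sqrt n\ln L)$ to the integral in Lemma 5(a). Since $\rho/(1+\rho)^2\to1/4$, the first two assertions follow.

For spanning trees, $S^\circ/2$ is the minimum weight of a spanning tree with uniform weights. It tends to $\zeta(3)$ in probability by Frieze's theorem [13]. Also, $V(0)/\sqrt n\to c_1$ in probability [4, Lemmas 3 and 5 with $\lambda=1$]. The variable $V(0)$ has the law of $C_0$, which equals $C^\circ$ on $G$. Hence $\kappa_n\to\kappa$ in probability, and bounded convergence completes the proof. □

For comparison, the expected number of extreme supported spanning trees is asymptotic to $\frac23n\ln n$ (Appendix B). In terms of expected counts, the $1$-$NF$ criterion thus keeps a share of order $n^{-1/2}$ of them.

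## 4. Locating the $\rho$-$NF$ solutions for Min-Min BODO with $\rho=1$

### 4.1. General idea

In this section, $\rho=1$. Then

$$c_x(t)=2\sqrt{P(x)Q(x)}\,\cosh\frac{t-\tau(x)}2 . \tag{4}$$

Suppose that $t$ is a local minimum point of $V$ and that $x$ is optimal at $t$. Then $t$ is also a local minimum point of $c_x$, so $t=\tau(x)$ and $x$ is a $1$-$NF$ solution. By (4), the global minimum point of $V$ is $\tau(x^*)$, where $x^*$ is the almost surely unique minimizer of $PQ$.

We compare $V$ with a stationary process. We then show that the minima of this process over distant intervals are nearly independent, with an error smaller than their fluctuations.

Put $w=n^{-1/2}L^3$. Give each edge $a$ an independent Poisson process $\Pi_a$ of intensity $1$ on the whole quadrant $\mathbb R_+^2$, and define

$$\tilde c_a(t)=\min\Big(w,\ \inf_{(p,q)\in\Pi_a}\big(e^{-t/2}p+e^{t/2}q\big)\Big),\qquad W(t)=\min_{x\in\mathcal X}\sum_{a\in x}\tilde c_a(t).$$

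The process $W$ is continuous. It is stationary, because $(p,q)\mapsto(e^{-h/2}p,e^{h/2}q)$ preserves area. Changing one $\Pi_a$ changes $W$ by at most $w$, uniformly in $t$.

Let $J=[-2L,2L]$, and put $M(I)=\min_{t\in I}W(t)$ for closed intervals $I\subset J$. The value $W(t)$ depends only on the points in the triangle

$$\Delta_t=\{(p,q)\in\mathbb R_+^2:\ e^{-t/2}p+e^{t/2}q<w\}.$$

Since $\Delta_t\subset2\Delta_{\lfloor t\rfloor}$, the union $\Omega$ of these triangles over $t\in J$ has area $O(Lw^2)=O(L^7/n)$.

### 4.2. Proofs for the stationary process

**Lemma 6.** *Fix $0<\eta<1$. Uniformly in $y\in\mathbb R$ and $I\subset J$, we have $\Pr(|M(I)-y|\le n^{-\eta})\to0$.*

*Proof.* We first show that, w.h.p., for every $t\in J$ we have $W(t)=\Omega(\sqrt n)$ and no optimal solution uses an edge of cost $w$.

Fix an integer $t_0$, and let $\gamma_a$ be the infimum in the definition of $\tilde c_a(t_0)$. The variables $u_a=1-e^{-\gamma_a^2/2}$ are independent and uniform. We have $\gamma_a\ge\sqrt{2u_a}$, and $\gamma_a\le2\sqrt{u_a}$ when $u_a\le1/2$. For $|t-t_0|\le1$ and large $n$, it follows that

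$$\min(w,\sqrt{u_a/2})\le\tilde c_a(t)\le4n^{-1/2}\max(1,nu_a).$$

Lemma 2 and a union bound over $O(L)$ integers $t_0$ prove the claim.

Now multiply all points by $s=1-n^{-(1+\eta)/2}$, and let $M^s$ be the new value of $M=M(I)$. By the claim, w.h.p.,

$$M^s\le sM\le M-\Omega(n^{-\eta/2})<M-2n^{-\eta}.$$

The scaled processes have intensity $s^{-2}$. Given the total number of points in $E\times\Omega$, the two models have the same law there. This number is Poisson, with mean $\nu=O(nL^7)$ in one model and $s^{-2}\nu$ in the other. The total variation distance between $M$ and $M^s$ is therefore $O((1-s)\sqrt\nu)=o(1)$. Consequently,

$$\Pr(M\le y+n^{-\eta})\le\Pr(M^s<y-n^{-\eta})+o(1)\le\Pr(M<y-n^{-\eta})+o(1).\qquad\square$$

Among intervals $I_1,\dots,I_m$, we say that $I_j$ *wins* if $M(I_j)+n^{-1/4}<M(I_i)$ for all $i\ne j$.

**Lemma 7.** *Fix $m\ge2$ and $0<\delta<1$. Let $I_1,\dots,I_m\subset J$ have equal lengths and mutual distances at least $\delta L$. Then each of them wins with probability $1/m+o(1)$.*

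*Proof.* Let $\Omega_j=\bigcup_{t\in I_j}\Delta_t$. If $I_i$ lies to the left of $I_j$, then

$$\Omega_i\cap\Omega_j\subset[0,\,we^{(\max I_i)/2}]\times[0,\,we^{-(\min I_j)/2}].$$

The union $\Xi$ of these rectangles has area $|\Xi|=O(w^2n^{-\delta/2})$.

For each $j$, resample all the Poisson processes on $\Xi$, using independent copies for different $j$. Let $M'_j$ be the resulting value of $M(I_j)$. The sets $\Omega_j\setminus\Xi$ are disjoint, so the $M_j'$ are independent. By stationarity, they are identically distributed.

Condition on all points outside $\Xi$. Resampling a single $\Pi_a$ on $\Xi$ changes $M(I_j)$ by at most $w$. It changes nothing unless the old or the new sample is nonempty, which has probability at most $2|\Xi|$. The Efron–Stein inequality [14] bounds the conditional variance by $n^2w^2|\Xi|$. Hence

$$\mathbb E(M(I_j)-M_j')^2\le2n^2w^2|\Xi|=O(n^{-\delta/2}L^{12}).$$

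Put $\eta=\delta/5<1/4$. By Chebyshev's inequality, $|M(I_j)-M_j'|\le n^{-\eta}$ for all $j$ w.h.p. By independence and Lemma 6 with exponent $\eta/2$, the $M_j'$ differ pairwise by more than $3n^{-\eta}$ w.h.p. Thus, w.h.p., the index of the smallest $M'_j$ is the winner. Symmetry of the $M'_j$ concludes the proof. □

The separation between the intervals can be removed.

**Lemma 8.** *Fix $m\ge2$ and $-2\le\beta<\beta'\le2$. Divide $I=[\beta L,\beta'L]$ into $m$ consecutive closed intervals $I_1,\dots,I_m$ of equal length. Then each wins with probability $1/m+o(1)$.*

*Proof.* Fix a small $\delta>0$. Write $I_j=I_j^-\cup g_j$, where $g_j$ is the final piece of $I_j$, of length $\delta L$.

The interval $g_j$ is one of $\Omega(1/\delta)$ translates inside $I$ at mutual distances at least $\delta L$. By Lemma 7, another translate wins, except with probability $O(\delta)+o(1)$. Therefore, outside an event of probability $O(m\delta)+o(1)$,

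$$M(g_j)>M(I)+n^{-1/4},\quad\forall j.$$

In that case, if $I_j^-$ wins among $I_1^-,\dots,I_m^-$, then $I_j$ wins among $I_1,\dots,I_m$. By Lemma 7 again, $I_j$ wins with probability at least $1/m-O(m\delta)-o(1)$. Let $n\to\infty$ and then $\delta\to0$. The $m$ winning events are disjoint, so each has limiting probability $1/m$. □

### 4.3. Proofs for the original instance

**Lemma 9.** *The two models can be coupled so that, w.h.p. and uniformly in $t$,*

$$V(t)\ge W(t)-o(n^{-1/4})\ \text{ for }t\in J,\qquad V(t)=W(t)+o(n^{-1/4})\ \text{ for }|t|\le L-6\ln L .$$

*Proof.* Let $\Sigma=\Omega\cap[0,1]^2$. Bernoulli and Poisson variables with mean $|\Sigma|$ can be coupled to differ with probability at most $|\Sigma|^2$. We can thus arrange, independently over the edges, that

$$\Pi_a\cap\Sigma=\{(p_a,q_a)\}\cap\Sigma$$

fails with probability at most $|\Sigma|^2$. The expected number of exceptional edges is $O(L^{14})$. W.h.p., there are at most $n^{1/8}$ of them, and they affect $W$ by at most $n^{1/8}w=o(n^{-1/4})$.

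For every other edge and every $t\in J$, we have $\tilde c_a(t)\le\min(w,c_a(t))$. This gives the first assertion. Equality holds when $\Delta_t\subset[0,1]^2$, which is the case for $|t|\le L-6\ln L$.

Finally, apply (2) and Lemma 2(b) at the integers near this range, as in Lemma 6. W.h.p., for all these $t$, a solution minimizing the costs $\min(w,c_a(t))$ uses no edge of cost $w$. Its cost is then $V(t)$, which gives the second assertion. □

**Theorem 3.** *Consider Min-Min BODO with $\rho=1$.*

*(a) For fixed $-1\le\beta<\beta'\le1$, w.h.p. there is a $1$-$NF$ solution with $n^\beta\le P/Q\le n^{\beta'}$.*

*(b) If $x^*$ minimizes $PQ$, then*

$$\frac{\ln\big(P(x^*)/Q(x^*)\big)}{\ln n}$$

*converges in distribution to the uniform law on $[-1,1]$.*

*Proof.* (a) We may assume that $-1<\beta<\beta'<1$. Divide $I=[\beta L,\beta'L]$ into $m$ equal parts. By Lemma 8, with probability $1-2/m-o(1)$ some part other than the first and the last wins. By Lemma 9, the minimum of $V$ over $I$ is then attained in the interior of $I$. As noted after (4), this gives a $1$-$NF$ solution with $\tau\in I$. Since $m$ is arbitrary, (a) follows.

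(b) Fix $0<\delta<1$ and divide $I=[-(1+\delta)L,(1+\delta)L]$ into $m$ equal parts. Since $x^*$ is a $1$-$NF$ solution, Lemma 5(a) shows that $\tau(x^*)\in I$ w.h.p.

Suppose that a part $I_j\subset[-(1-\delta)L,(1-\delta)L]$ wins. By Lemma 9, $\min_{I_j}V$ is smaller than every value of $V$ on $I\setminus I_j$, so $\tau(x^*)\in I_j$. Apply Lemma 8, then let $m\to\infty$ and $\delta\to0$. For all $-1\le\beta<\beta'\le1$, we get

$$\liminf_{n\to\infty}\Pr\big(\beta<\tau(x^*)/L<\beta'\big)\ge\frac{\beta'-\beta}{2}.$$

These inequalities imply convergence to the uniform law. □

In particular, for fixed $0<\varepsilon<1$, the two costs of the minimum-product solution are within a factor $n^\varepsilon$ of each other with probability tending to $\varepsilon$. This happens although the model is symmetric in the two objectives.

## 5. The $\rho$-$NF$ solution for Max-Max BODO

By [1, Theorem 1], Max-Max BODO has at most one $\rho$-$NF$ solution. Lemma 4 therefore computes the probability that it exists.

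**Theorem 4.** *Fix $\rho>0$. With probability $1-O(n^{-1/2})$, Max-Max BODO has a $\rho$-$NF$ solution, and this solution satisfies $P,Q\ge n-O(\sqrt n)$.*

*Proof.* Maximizing $c_x(t)$ is the same as minimizing the weighted sum for the reflected costs $(1-p_a,1-q_a)$, which are again uniform. We use $u$, $G$ and $C^\circ$ for the reflected instance. Put $t_0=-\ln\rho$ and $I=[t_0-1,t_0+1]$.

Let $u\in G$ and $t\in I$. By Lemma 5(c), the maximum weighted sum is $C_t^+=2k\cosh(t/2)-C^\circ$. The integrand of Lemma 4 is $C_t^+f^\circ(y(t))$, where $f^\circ$ is a probability density on $[0,C^\circ]$ independent of $t$, and

$$y(t)=ke^{t/2}-\frac{C_t^+}{1+\rho}=\frac{k(\rho e^{t/2}-e^{-t/2})+C^\circ}{1+\rho}.$$

Since $C^\circ=O(\sqrt n)$, the increasing function $y$ crosses $[0,C^\circ]$ while $t=t_0+O(n^{-1/2})$. In this range,

$$C_t^+=\frac{k(1+\rho)}{\sqrt\rho}\big(1+O(n^{-1/2})\big),\qquad y'(t)=\frac{k\sqrt\rho}{1+\rho}\big(1+O(n^{-1/2})\big).$$

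Substituting $y$ for $t$ gives

$$\frac{\rho}{(1+\rho)^2}\int_IC_t^+f^\circ(y(t))\,dt=1+O(n^{-1/2}).$$

The integrand is nonnegative outside $G$, so $\mathbb EN_\rho(I)\ge1-O(n^{-1/2})$. Since $N_\rho\le1$, this bounds the probability of a solution with $\tau\in I$.

With probability $1-O(n^{-30})$, the minimum reflected cost is $O(\sqrt n)$ at $t_0$, and hence throughout $I$. The solution then has $k-P=O(\sqrt n)$ and $k-Q=O(\sqrt n)$. □

## 6. Conclusion

We have described the $\rho$-$NF$ solution set for spanning trees and assignments with two independent uniform costs. For Min-Min BODO, the value $\rho=1$ is critical. Every other fixed value sends the whole set to one end of the frontier. At $\rho=1$, the set spreads over all polynomial scales, and minimizing the product selects an asymptotically uniform random scale. For Max-Max BODO, every fixed $\rho$ selects one nearly ideal solution with high probability.

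Several points are not settled here. Theorem 2 concerns expectations, and we have not proved that $N_1$ is concentrated. The explicit constant $\kappa$ and the bound on $\mathbb EN_\rho$ for $\rho\ne1$ are proved only for spanning trees. Our proofs use the constant density of the costs near the origin, so other distributions require a separate study. Nonlinear objectives, such as the max-min distance in the example of [1], are also not covered.

## Appendix A. Proof of Lemma 2

The number of edges with $u_a<1/(10n)$ is binomial with mean at most $n/10$. It is at most $n/4$ with probability $1-e^{-\Omega(n)}$, which gives (a).

For (b), put $h_s=140\ln(en/s)/n$ and $d_s=140\,b\ln(en/s)$. Both decrease with $s$, and $u_a\le h_s$ implies $\hat c_a\le d_s$. We also use that $s\ln(en/s)$ increases on $[1,n]$.

*Spanning trees.* We require that every set of $s\le n/2$ vertices be left by an edge with $u_a\le h_s$. This fails with probability at most $\sum_s(en/s)^{s-70s}=O(n^{-30})$.

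Delete the $s$ most expensive edges of an optimal tree. Among the $s+1$ resulting components, some union has between $s/2$ and $n/2$ vertices. An edge of cost at most $d_{s/2}$ leaves this union. The tree path between its ends contains a deleted edge, which costs at most $d_{s/2}$ by optimality. This proves (b).

*Assignments.* Put $r=\lceil3n/4\rceil$. We require that every set of $s\le r$ vertices on either side have at least $\min(2s,r)$ neighbors through edges with $u_a\le h_s$. There are at most $(en/s)^{3s}$ choices for the set on a given side and a smaller candidate neighborhood. Each choice excludes at least $sn/4$ edges. The failure probability is thus at most $2\sum_s(en/s)^{3s-35s}=O(n^{-30})$.

By linear programming duality, there are row and column potentials with $y_i-z_j\le\hat c_{ij}$, with equality on the optimal matching. Write $y_{(s)},z_{(s)}$ for the $s$-th largest potentials and $y^{(s)},z^{(s)}$ for the $s$-th smallest. Matched pairs have $y_i\ge z_j$, so $y_{(s)}\ge z_{(s)}$ for all $s$.

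Apply the expansion property to the $s$ rows of largest potential. With $s'=\min(2s,r)$, we get

$$y_{(s')}\ge z_{(s')}\ge y_{(s)}-d_s .$$

After $O(\ln(en/s))$ repetitions, this gives

$$y_{(s)}\le z_{(r)}+O(b\ln^2(en/s)).$$

Exchanging rows and columns and negating the potentials gives

$$z^{(s)}\ge y^{(r)}-O(b\ln^2(en/s)).$$

Since $n+1-r\le r$, we have $y^{(r)}=y_{(n+1-r)}\ge y_{(r)}\ge z_{(r)}$. Hence $y_{(s)}-z^{(s)}=O(b\ln^2(en/s))$.

All but at most $2s-2$ matched edges have $y_i\le y_{(s)}$ and $z_j\ge z^{(s)}$. The $(2s-1)$-th largest matched cost is therefore $O(b\ln^2(en/s))$, which proves (b). □

## Appendix B. Number of extreme supported spanning trees

A solution is *extreme supported* if it is the unique minimizer of $c_x(t)$ for some $t$.

**Proposition 1.** *The expected number of extreme supported spanning trees is asymptotic to $\frac23n\ln n$.*

*Proof.* This number is one more than the number of changes of the optimal tree as $t$ increases. Almost surely, at most one pair of edges is tied at any $t$. A tie between $a$ and $a'$ changes the tree exactly when both join the same two distinct components of the graph of cheaper edges. Let $\pi_{aa'}(v)$ be the probability of this event when each other edge is present independently with probability $v$.

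Replace $p_a$ by the time $t$ of the tie, as in Lemma 4. Then use the common cost $c$ and $y=e^{t/2}q_a$, $y'=e^{t/2}q_{a'}$ as variables. The Jacobian factor is $|y-y'|$, and its integral over $y,y'$ is $\ell_t(c)^3/3$.

Substitute $c=\psi_t(v)$ and put $\bar v=\min(v,1-v)$. Then $dv=\ell_t(c)\,dc$ and $\ell_t(c)^2=\min(2\bar v,e^{-|t|})$. The expected number of changes due to the pair is

$$\frac13\int_0^1\pi_{aa'}(v)\int_{\mathbb R}\min(2\bar v,e^{-|t|})\,dt\,dv=\frac43\int_0^1\pi_{aa'}(v)\,\bar v\Big(1+\ln\frac1{2\bar v}\Big)dv .$$

Let $g(v)$ be the expected number of edges in a spanning forest of $G(n,v)$. Differentiating twice gives $-g''=2\sum_{\{a,a'\}}\pi_{aa'}$. The expected number of changes is therefore

$$\frac23\int_0^1\bar v\Big(1+\ln\frac1{2\bar v}\Big)\big(-g''(v)\big)\,dv .$$

For $n\ge3$, we have $g(1)=n-1$, $g'(1)=0$ and $g'(0)=\binom n2$. Hence $\int_0^1-g''\,dv=\binom n2$ and $\int_0^1-vg''\,dv=n-1$.

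By the first identity, the range $v<1/(nL^2)$ contributes $o(n)$ both to the expected number of changes and to the second identity. The range $v>L^2/n$ contributes $o(1)$ to both, since the graph without two given edges is then connected except with probability $n^{-\omega(1)}$. In between, $1+\ln(1/(2v))\sim L$. The second identity now gives the result. □
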